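# On the Round Complexity of Full Jacobian Decomposition for Separable Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full Jacobian decomposition lets the $m$ blocks of a linearly coupled convex program work in parallel, but the standard guarantees deteriorate as $m$ grows. We determine how much of this loss is unavoidable. Let $\varrho$ be the largest integer such that at least $\varrho$ coupling matrices have rank at least $\varrho^2$. We assume a mild boundedness condition, a known bound on the optimal value, and, for each constraint, a known bound on the sum of the absolute contributions of the blocks at a solution. Errors are measured relative to these bounds. We give a fully parallel method that reaches constraint error $\epsilon$ and objective excess $\delta$ in $O(\varrho\,\epsilon^{-1}\log^{12}(ml/(\epsilon\delta)))$ rounds, where $l$ is the number of constraints. Local computation, which includes log-concave integration, is not counted. Conversely, every randomized method with messages of polynomial length needs $\varrho$ rounds in the worst case, up to a logarithmic factor, even for constant $\epsilon$. For blocks of rank $d$, the complexity at fixed accuracy is therefore $\min\{m,\sqrt d\}$ up to logarithmic factors.

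**Key words.** convex programming, Jacobian decomposition, relaxation, convergence rate, log-concave measures, communication complexity

**AMS subject classifications.** 90C25, 90C06, 90C60

## 1. Introduction

We study the separable convex program

$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i\Big\}.\tag{1.1}$$

Here $m\ge2$, the sets $\mathcal X_i\subseteq\mathbb R^{n_i}$ and the functions $\theta_i$ are closed and convex, and $A_i\in\mathbb R^{l\times n_i}$. The augmented Lagrangian method (ALM) minimizes over all blocks jointly before it updates the multiplier. Its Jacobian decomposition replaces this minimization by $m$ smaller ones that run simultaneously.

He, Hou, and Yuan [12] showed that the decomposed scheme can diverge, and that it converges if one moves only a fraction of order $1/m$ toward its output. Their ergodic $O(1/k)$ bound contains the factor $m+1$. Other remedies include proximal terms [8], a rank-two relaxation step [13], and step sizes based on the number of blocks that share a constraint [18].

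The experiments in [12] suggest that the number of blocks may be the wrong parameter. With one scalar variable per block, their dynamic step size solves an assignment problem with 40,000 blocks in 233 iterations. Their iteration counts are also insensitive to the condition number. This raises a question about decomposition itself: *which property of the blocks determines the number of parallel rounds needed to solve* (1.1)?

We answer it in terms of ranks. Let $d_i\ge1$ be integers with $\operatorname{rank}A_i\le d_i$, and define

$$\varrho=\max\{t\in\mathbb N:\ d_i\ge t^2\text{ for at least }t\text{ indices }i\}.\tag{1.2}$$

For the smallest admissible $d_i$, with $n=\sum_in_i$, we have

$$\varrho\le\min\big\{m,\ \max_i\sqrt{d_i},\ n^{1/3}\big\}.$$

We measure the error in constraint $j$ relative to a known number $w_j\ge\sum_i|(A_ix_i^*)_j|$, where $x^*$ is a solution. If all contributions are nonnegative and $b>0$, as in the assignment problem, one can take $w=b$. The full hypotheses are given in Assumption 2.1.

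The first contribution is an upper bound (Theorem 6.2). Under these hypotheses, $\varrho/\epsilon$ parallel rounds, up to logarithmic factors, give relative error $\epsilon$ in every constraint and an objective value at most slightly above the optimum. The bound involves no condition number, Lipschitz constant, or multiplier norm. For blocks of bounded rank, it depends only polylogarithmically on $m$. The method keeps the relaxation step of [12], with an inverse polylogarithmic step size, but its subproblems differ from those of the ALM.

The second contribution is a lower bound (Theorem 7.2). For every list $d_1,\dots,d_m$, some instances require $\varrho$ rounds, up to a logarithmic factor, even if the resources may be overused by a factor of two. This holds for every method with messages of polynomial length, whatever it computes locally. Thus the factor $\varrho$ in the upper bound cannot be reduced by more than logarithms. At fixed accuracy, a loss nearly proportional to $m$ is unavoidable only if many blocks have rank nearly $m^2$ or more.

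Counting coordination steps is classical in price-directive decomposition [11]. Kolmogorov [15] gives a recent block method for mixed constraints, with complexity proportional to $m\epsilon^{-2}$. For pure packing and covering linear programs, Diakonikolas and Kornowski [9] obtain parallel depth $1/\epsilon$ up to logarithms.

The closest work is that of Chen, Graur, and Sidford [5]. They solve composite $\ell_{1,\infty}$-regression with $m/\epsilon$ block minimizations, up to a subpolynomial factor, and they process the blocks one after another. We borrow their architecture: Sherman's area-convex method [17], a penalty that limits the load on each constraint, and the refinement of coarse solutions. The new component is a parallel coarse solver. Its weight update follows the width-reduction idea of [6, 10], but the blocks respond with Gibbs distributions rather than minimizers. Such distributions also underlie the entropic barrier [4]. Their role here resembles that of Lewis weights in [14], where a number of rows is replaced by a rank. The lower bound applies round elimination, in the form used in [1], to a new family of instances.

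Our results concern rounds and communication. We claim no improvement in arithmetic cost, and we do not prove that the product $\varrho/\epsilon$ is optimal as $\epsilon\to0$.

Section 2 fixes the setting and section 3 states the algorithms. Sections 4–6 analyze them, starting with the innermost one. Section 7 proves the lower bound, section 8 concludes, and the appendix treats the rounding of messages.

## 2. Preliminaries

### 2.1. Assumptions and the model of computation

**Assumption 2.1.** For every $i$, we have $\theta_i\ge0$ on $\mathcal X_i$, and either $\mathcal X_i$ is bounded or $A_i$ has full column rank. Positive numbers $\Theta,w_1,\dots,w_l$ are known such that some solution $x^*$ of (1.1) satisfies

$$\theta(x^*)\le\Theta,\qquad\sum_i|(A_ix_i^*)_j|\le w_j\quad(j=1,\dots,l).$$

For $\epsilon,\delta\in(0,1]$, a point $\bar x\in\prod_i\mathcal X_i$ is an *$(\epsilon,\delta)$-solution* if

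$$\theta(\bar x)\le\theta(x^*)+\delta\Theta,\qquad\Big|\Big(\sum_iA_i\bar x_i-b\Big)_j\Big|\le\epsilon w_j\quad(j=1,\dots,l).$$

Block $i$ alone knows $(\theta_i,\mathcal X_i,A_i)$. The data $m,l,b,w,\Theta,\epsilon,\delta$ and the bounds $d_i$ are public. In one *round*, all blocks simultaneously publish a message. A message may depend arbitrarily on the block's own data, the public data, and all earlier messages. After the last round, block $i$ outputs $\bar x_i$. A randomized protocol may use both public and private randomness. A Jacobian step takes one round in this model, whereas a Gauss–Seidel sweep takes $m$.

### 2.2. A normalized form of (1.1)

Let $J=2l$ and $D=\operatorname{diag}(1/w_j)$, and put

$$B_i=\begin{pmatrix}DA_i\\-DA_i\end{pmatrix},\qquad c=\begin{pmatrix}Db\\-Db\end{pmatrix},\qquad \mathcal X_i'=\{x_i\in\mathcal X_i:\theta_i(x_i)\le\Theta,\ \|B_ix_i\|_\infty\le1\}.$$

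The set $\mathcal X_i'$ is compact and convex, and it contains $x_i^*$. Hence $Y_i=B_i\mathcal X_i'\subseteq[-1,1]^J$ is compact and convex, of dimension at most $d_i$. The function

$$f_i(z)=\min\{\theta_i(x_i)/\Theta:\ x_i\in\mathcal X_i',\ B_ix_i=z\}$$

is convex and lower semicontinuous on $Y_i$, with values in $[0,1]$. For $y\in Y=\prod_iY_i$, write

$$f(y)=\sum_if_i(y_i),\qquad r(y)=\sum_iy_i-c.$$

The point $y^*=(B_ix_i^*)_i$ satisfies $r(y^*)=0$, $f(y^*)\le\theta(x^*)/\Theta\le1$, and $\sum_i|y^*_{ij}|\le1$. In particular, $\|c\|_\infty\le1$. It suffices to find $\bar y\in Y$ with

$$f(\bar y)\le f(y^*)+\delta,\qquad r_j(\bar y)\le\epsilon\quad(j=1,\dots,J),\tag{2.1}$$

since each block can then recover $\bar x_i$ locally.

Throughout, we set

$$L=\max\{L_0,\lceil\ln(mJ/(\epsilon\delta))\rceil\},\qquad q=1+1/L.$$

Here $L_0$ is an absolute integer, large enough that each of the finitely many fixed polynomials in $L$ used below is at most $e^L$.

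### 2.3. Loads

The *load* of constraint $j$ is $\Phi_j(y)=\sum_i|y_{ij}|^q$. We write

$$\mathcal Y(W)=\{y\in Y:\Phi_j(y)\le W\text{ for all }j\},\qquad\Delta_j(y,y')=\sum_i|y_{ij}-y'_{ij}|.$$

The set $\mathcal Y(W)$ is convex, and $y^*\in\mathcal Y(1)$. Separating the cases $|t|\ge e^{-L}$ and $|t|<e^{-L}$ gives

$$|t|^q\le|t|\le e|t|^q+\frac1m,\qquad|t|^{2-q}\le e^2|t|^q+\frac em\qquad(|t|\le1).\tag{2.2}$$

**Lemma 2.2.** *Let $W\ge1$. For $y,y'\in\mathcal Y(W)$,*

$$\Delta_j(y,y')\le8W,\qquad|\Phi_j(y)-\Phi_j(y')|\le2\Delta_j(y,y').\tag{2.3}$$

*If $\bar y=\sum_t\gamma_ty^t$ is a convex combination of points of $\mathcal Y(W)$, then*

$$\sum_t\gamma_t\Phi_j(y^t)-\Phi_j(\bar y)\ge\frac1{36LW}\sum_t\gamma_t\Delta_j(y^t,\bar y)^2.\tag{2.4}$$

*Proof.* The bounds (2.3) follow from (2.2) and $q\le2$. Put $a_i=\max\{|y_{ij}|,|y'_{ij}|\}$ and ignore indices with $a_i=0$. The second derivative of $|t|^q$ is at least $a_i^{q-2}/L$ for $0<|t|\le a_i$. Taylor's formula and the Cauchy–Schwarz inequality give

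$$\Phi_j(y')-\Phi_j(y)-\nabla\Phi_j(y)^T(y'-y)\ge\frac1{2L}\sum_i\frac{(y_{ij}-y'_{ij})^2}{a_i^{2-q}}\ge\frac{\Delta_j(y,y')^2}{2L\sum_ia_i^{2-q}}.$$

By (2.2), $\sum_ia_i^{2-q}\le2e^2W+e\le18W$. Apply this to the pairs $(\bar y,y^t)$ and average. ∎

### 2.4. Some known results

We use two facts about log-concavity.

* **Prékopa's theorem** [16]. If a nonnegative function of $(z,t)$ is jointly log-concave, then its Lebesgue integral over $z$ is log-concave in $t$.
* **Borell's lemma** ([2]; see also [3, section 2.4]). There is an absolute constant $C_0$ such that, for every log-concave probability measure $p$ on a Euclidean space and every seminorm with $\mathbb E_p\|z\|>0$,
$$\mathbb E_p\exp\big(\|z\|/(C_0\,\mathbb E_p\|z\|)\big)\le2.$$

We write $\mathrm{KL}$ for relative entropy. We use the inequality

$$\mathbb E_{p'}X\le\mathrm{KL}(p'\|p)+\ln\mathbb E_pe^X\tag{2.5}$$

for bounded $X$, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the basic rules for mutual information [7].

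## 3. Algorithms

The method has three levels. Algorithm 1 updates the multipliers. Algorithm 2 solves its subproblems by relaxed Jacobian steps. Algorithm 3 supplies the predictor for each of these steps.

### 3.1. The multiplier iteration

Let $\mathcal V=Y\times[0,4/\epsilon]^J$ and $\mathcal L(y,\lambda)=f(y)+\lambda^Tr(y)$. For $v=(y,\lambda)$ and $v'=(y',\lambda')$, put

$$\Gamma(v,v')=\mathcal L(y',\lambda)-\mathcal L(y,\lambda').$$

This function is antisymmetric, and it is convex in $v'$. Set

$$K=7\cdot10^4L,\qquad T=\lceil10KL/\epsilon\rceil,\qquad\lambda_\circ=e^{-3L},$$

$$\eta(t)=t\ln(t/\lambda_\circ)-t+\lambda_\circ,\qquad\psi(t)=e^{L(t-3)},$$

and define the nonnegative function

$$Q_0(y,\lambda)=\sum_j\big[\lambda_j\Phi_j(y)+K\eta(\lambda_j)+\psi(\Phi_j(y))\big].$$

> **Algorithm 1.** For $k=0,\dots,T-1$:
>
> Step 1: Find $\hat v^k\in\mathcal V$ that minimizes $Q_k$ to within $\delta/2$.
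>
> Step 2: Find $v^k=(y^k,\lambda^k)\in\mathcal V$ that minimizes $Q_k+2\Gamma(\hat v^k,\cdot)$ to within $\delta/2$.
>
> Step 3: Set $Q_{k+1}=Q_k+\Gamma(v^k,\cdot)$.
>
> Return $\bar y=T^{-1}\sum_ky^k$.

This is Sherman's scheme [17] with the regularizer $Q_0$.

### 3.2. The relaxation step

Every function $P$ that Algorithm 1 minimizes, and also $Q_T$, is the sum of $Q_0$ and at most $T+2$ terms $\Gamma(v,\cdot)$. It therefore has the form

$$P(y,\lambda)=Q_0(y,\lambda)+\sum_i\varphi_i(y_i)-a^T\lambda.\tag{3.1}$$

Each $\varphi_i$ is convex and lower semicontinuous, and block $i$ knows it up to an irrelevant constant. The vector $a$ is a sum of at most $T+2$ residuals. We have $T+2\le e^{2L}$ and $|\Gamma|\le13e^L$, and the first two terms of $Q_0$ sum to at most $e^{3L}$. Consequently,

$$\Big|P-\sum_j\psi(\Phi_j)\Big|\le e^{4L}\ \text{ on }\mathcal V,\qquad\sup\varphi_i-\min\varphi_i\le e^{4L}.\tag{3.2}$$

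To eliminate the multiplier, define

$$\chi_j(t)=\min_{0\le\lambda\le4/\epsilon}\{\lambda(t-a_j)+K\eta(\lambda)\}.$$

This function is concave, and its derivative equals the minimizer:

$$\chi_j'(t)=\min\{4/\epsilon,\ \lambda_\circ e^{(a_j-t)/K}\}.\tag{3.3}$$

It remains to minimize

$$H(y)=\sum_i\varphi_i(y_i)+\sum_j(\chi_j+\psi)(\Phi_j(y)).$$

Let $W=C_2L^2$, where $C_2\ge9$ is the absolute constant of Theorem 4.4, and let $\alpha=1/(288L^2W)$.

> **Algorithm 2.** Let $y$ be the output of Algorithm 3 for $g=0$. Repeat $\lceil8LW/\alpha\rceil$ times:
>
> Step 1: Set $\beta_j=(\chi_j'+\psi')(\Phi_j(y))$, $B=e^{4L}+\|\beta\|_1$, and $M_i(z)=\varphi_i(z)+\sum_j\beta_j|z_j|^q$.
>
> Step 2: Obtain $\tilde y$ from Algorithm 3 with $g_i=(M_i-\min M_i)/B$.
>
> Step 3: Replace $y$ by $y-\alpha(y-\tilde y)$.
>
> Return $y$ and $\lambda_j=\chi_j'(\Phi_j(y))$.

### 3.3. The predictor

Minimizing the functions $M_i$ separately could produce loads of order $m$, which would force a step size of order $1/m$. The predictor must attain a good objective value while keeping all loads small.

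Let $g_i:Y_i\to[0,1]$ be convex and lower semicontinuous, and write $g(y)=\sum_ig_i(y_i)$. Let $\pi_i$ be the uniform probability measure on $Y_i$, taken in its affine hull. For weights $\mu\in\mathbb R^J_{>0}$ and a temperature $\tau>0$, define

$$\ell_i(z,\mu)=g_i(z)+\sum_j\mu_j|z_j|^q,\qquad G_i(\mu)=\min_{z\in Y_i}\ell_i(z,\mu),$$

$$F_i(\mu,\tau)=-\tau\ln\int e^{-\ell_i(z,\mu)/\tau}\,d\pi_i(z).$$

Let $p_i(\mu,\tau)$ be the probability measure proportional to $e^{-\ell_i/\tau}\pi_i$. It is log-concave. Put $u_{ij}(\mu,\tau)=\mathbb E_{p_i}|z_j|^q$ and $G=\sum_iG_i$. The parameters are

$$\nu=e^{-10L},\qquad h=16L,\qquad N=192L^2\varrho,\qquad S=\lceil\log_2m\rceil,$$

$$\omega_0=2^{-S},\qquad\omega_s=2^{s-S-1},\qquad V_s=36L/\omega_s\qquad(1\le s\le S).$$

Note that $\sum_{s=0}^S\omega_s=1$ and that $\sum_{t<s}\omega_t=\omega_s$ for $s\ge1$.

> **Algorithm 3.** Set all weights to $\nu$, and let $y_i^{(0)}$ minimize $\ell_i$ for these weights. For each stage $s=1,\dots,S$, denote the current weights by $\mu^0$ and do the following.
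>
> Step 1: In rounds $k=0,\dots,h+2N-1$, block $i$ sets
> $$E_i^k=G_i(\mu^k)-G_i(\mu^0)+\nu,\qquad\tau_i^k=\frac{E_i^k}{96d_iL},$$
> and computes $F_i^k,p_i^k,u_{ij}^k$ at $(\mu^k,\tau_i^k)$. It reports each $u^k_{ij}$, rounded down to a multiple of $1/m$. If the reports for $j$ sum to at least $V_s$, then $\mu_j^{k+1}=2\mu_j^k$. Otherwise $\mu_j^{k+1}=\mu_j^k$.
>
> Step 2: Put $\hat E_i^k=F_i^k-G_i(\mu^0)+\nu$. Among the $2N$ rounds with $k\ge h$, block $i$ selects a set $\mathcal K_i$ of $N$ rounds with the smallest ratios $\hat E_i^k/\hat E_i^{k-h}$. It sets
> $$y_i^{(s)}=\frac1N\sum_{k\in\mathcal K_i}\mathbb E_{p_i^k}z.$$
>
> After stage $S$, return $\tilde y=\sum_{s=0}^S\omega_sy^{(s)}$.

*Remark 3.1.* All blocks work simultaneously in every round, and only the sums of their messages are used. In Step 2, different blocks may select different rounds. Each block discards the rounds in which its own distribution may have changed quickly.

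## 4. Analysis of the predictor

We first record three properties of a single block and omit its index.

**Lemma 4.1.**

(a) *The function $F$ is nondecreasing in $\mu$ and $\tau$, and $\mathbb E_pg\le F$. For $0<\sigma<1$,*
$$G(\mu)\le F(\mu,\tau)\le G(\mu)+\tau d\ln(1/\sigma)+\sigma(1+\|\mu\|_1).$$

(b) *If $\mu'_j\in\{\mu_j,2\mu_j\}$ for all $j$, then*
$$F(\mu',\tau)-F(\mu,\tau)\ge\frac1{2L}\sum_j(\mu'_j-\mu_j)\,u_j(\mu,\tau).$$

(c) *If $\mu'\ge\mu$ and $\tau'\ge\tau$, then for every $j$,*
$$u_j(\mu',\tau')\le C_0\Big(1+\frac{F(\mu',\tau')-F(\mu,\tau)}\tau\Big)\Big(e\,u_j(\mu,\tau)+\frac1m\Big).$$

*Proof.* For every probability measure $p'$ with $\mathrm{KL}(p'\|\pi)<\infty$, direct substitution gives

$$\mathbb E_{p'}\ell(\cdot,\mu)+\tau\,\mathrm{KL}(p'\|\pi)=F(\mu,\tau)+\tau\,\mathrm{KL}(p'\|p(\mu,\tau)).\tag{4.1}$$

Thus $F$ is the minimum of the left-hand side over $p'$. This proves (a), except for the upper bound. Let $z^0$ minimize $\ell$. The set $z^0+\sigma(Y-z^0)$ has $\pi$-measure at least $\sigma^d$. By convexity, $\ell\le G+\sigma(1+\|\mu\|_1)$ on this set. Restricting the integral to it gives the upper bound.

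For (b), substitute $\mu_j=t_j^{-1/L}$. Then $\mu_j|z_j|^q=t_j|z_j/t_j|^q$ is jointly convex in $(z_j,t_j)$. By Prékopa's theorem, $F$ is convex in $t$. Its partial derivatives are $-\mu_ju_j/(Lt_j)$. Doubling $\mu_j$ multiplies $t_j$ by $2^{-L}\le1/2$, so the gradient inequality gives (b).

For (c), let $p=p(\mu,\tau)$ and $p'=p(\mu',\tau')$. The left-hand side of (4.1) is then at most $F(\mu',\tau')$, so

$$\mathrm{KL}(p'\|p)\le\big(F(\mu',\tau')-F(\mu,\tau)\big)/\tau.$$

Borell's lemma for the seminorm $|z_j|$, together with (2.5), yields

$$\mathbb E_{p'}|z_j|\le C_0\big(1+\mathrm{KL}(p'\|p)\big)\,\mathbb E_p|z_j|.$$

This also holds if $\mathbb E_p|z_j|=0$, because $p$ and $p'$ have the same null sets. Now apply (2.2). ∎

Next we show that the weights stay bounded. We use the notation of Step 1 also for $k=h+2N$, the end of a stage.

**Lemma 4.2.** *Throughout Algorithm 3, $\|\mu\|_1\le2m$, and each weight is doubled at most $h$ times. In stage $s$, for $0\le k\le h+2N$,*

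$$G_i(\mu^k)\le F_i^k\le G_i(\mu^k)+E_i^k/4,\tag{4.2}$$

$$\|\mu^k-\mu^0\|_1\le\frac{\omega_s}{12}\big(G(\mu^k)-G(\mu^0)+m\nu\big).\tag{4.3}$$

*Proof.* The initial weights have norm $J\nu\le1$. Suppose that all weight vectors before the current one have norm at most $2m$. The current vector $\mu^k$ then has norm at most $4m$. Apply Lemma 4.1(a) with $\sigma=e^{-12L}$. The two error terms are at most $E_i^k/8$ and $\nu/8\le E_i^k/8$, which proves (4.2).

Within a stage, the weights and the temperatures are nondecreasing. A weight is doubled only if $\sum_iu_{ij}\ge V_s$. Summing Lemma 4.1(b) over blocks and rounds, we obtain

$$\frac{V_s}{2L}\|\mu^k-\mu^0\|_1\le\sum_i(F_i^k-F_i^0)\le\frac54\sum_iE_i^k.$$

This implies (4.3).

Now add (4.3) over the completed stages and the current partial stage. Since $\omega_s\le1/2$ and $G\ge0$, the current weights satisfy

$$\|\mu\|_1\le(J+m)\nu+G(\mu)/24.$$

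Comparison with $y^*$ gives $G(\mu)\le m+\|\mu\|_1$. Hence $\|\mu\|_1\le(24+m)/23\le2m$, which closes the induction. The number of doublings of any weight is at most $\log_2(2m/\nu)\le16L$. ∎

The next lemma is where $\varrho$ enters. A constraint is overloaded in only a few rounds. In the selected rounds, blocks of rank $d$ can exceed their recent load only by a factor of roughly $1+d/\varrho$. Averaging over roughly $\varrho$ rounds absorbs this excess when $d=O(\varrho^2)$.

**Lemma 4.3.** *For $1\le s\le S$, we have $y^{(s)}\in\mathcal Y(C_1V_s)$, where $C_1=3+321C_0$.*

*Proof.* The sequence $\hat E_i^k$ is nondecreasing in $k$, and Lemma 4.2 gives

$$\nu\le E_i^k\le\hat E_i^k\le\tfrac54E_i^k\le e^{2L}.$$

Telescoping along each residue class modulo $h$, we get

$$\sum_{k=h}^{h+2N-1}\ln\big(\hat E_i^k/\hat E_i^{k-h}\big)\le12Lh=N/\varrho.$$

Each of the $N$ smallest terms is therefore at most $1/\varrho$. For $k\in\mathcal K_i$ and $k-h\le k'\le k$, it follows that

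$$\frac{F_i^k-F_i^{k'}}{\tau_i^{k'}}\le\frac{(e^{1/\varrho}-1)\hat E_i^{k'}}{\tau_i^{k'}}\le\frac{240\,d_iL}\varrho.\tag{4.4}$$

Call a block *large* if $d_i\ge(\varrho+1)^2$. By (1.2), there are at most $\varrho$ large blocks. For all other blocks, the right-hand side of (4.4) is at most $960L\varrho$.

Fix $j$. For $h\le k<h+2N$, put $U_k=\sum_{i:\,k\in\mathcal K_i}u_{ij}^k$. If $\mu_j$ is not doubled in round $k$, then $U_k\le V_s+1$.

If it is doubled, Lemma 4.2 provides a round $k'\in[k-h,k]$ in which it is not. In that round, $\sum_iu_{ij}^{k'}\le V_s+1$. Each large block contributes at most $1$ to $U_k$. For the other blocks we use Lemma 4.1(c) and (4.4). Since $e(V_s+1)+1\le4V_s$,

$$U_k\le\varrho+4C_0(1+960L\varrho)V_s.$$

This second case occurs at most $h$ times, and $h/N=1/(12L\varrho)$. By Jensen's inequality,

$$\Phi_j(y^{(s)})\le\frac1N\sum_kU_k\le2(V_s+1)+\frac{\varrho+4C_0(1+960L\varrho)V_s}{12L\varrho}\le C_1V_s.\qquad∎$$

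The geometric weights $\omega_s$ now remove almost all the loss in the objective.

**Theorem 4.4.** *Let $C_2=73C_1$. Algorithm 3 takes $O(\varrho L^3)$ rounds. Its output satisfies $\tilde y\in\mathcal Y(C_2L^2)$ and*

$$g(\tilde y)\le g(y')+e^{-8L}\qquad\text{for all }y'\in\mathcal Y(9).$$

*Proof.* There are $S(h+2N)$ rounds, and $S\le2L$. By Lemma 4.3,

$$\Phi_j(\tilde y)\le\omega_0m+36C_1LS\le C_2L^2.$$

Let $G^{(0)}$ be the initial value of $G$, let $G^{(s)}$ be its value after stage $s$, and put $D_s=G^{(s)}-G^{(s-1)}$. Clearly $g(y^{(0)})\le G^{(0)}$. For $s\ge1$, Jensen's inequality, Lemma 4.1(a), and (4.2) give

$$g(y^{(s)})\le G^{(s)}+(D_s+m\nu)/4.$$

Since $\sum_{t<s}\omega_t=\omega_s$, we have $\sum_{s\ge0}\omega_sG^{(s)}=G^{(S)}-\sum_{s\ge1}\omega_sD_s$. Therefore

$$g(\tilde y)\le G^{(S)}-\frac34\sum_{s\ge1}\omega_sD_s+\frac{m\nu}4.$$

For the final weights $\mu$ and any $y'\in\mathcal Y(9)$, inequality (4.3) gives

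$$G^{(S)}\le g(y')+9\|\mu\|_1\le g(y')+9J\nu+\frac34\sum_{s\ge1}\omega_sD_s+\frac{3m\nu}4.$$

Together these yield $g(\tilde y)\le g(y')+(9J+m)\nu\le g(y')+e^{-8L}$. ∎

## 5. Linear convergence of the relaxation step

Fix a function $P$ of the form (3.1), and write $\mathcal E(y)=H(y)-\min_YH$. We first show that approximate minimizers have small loads.

**Lemma 5.1.** *For every $y\in Y$,*

$$\sum_j\psi(\Phi_j(y))\le\mathcal E(y)+2e^{4L}+1.\tag{5.1}$$

*In particular, $\mathcal E(y)\le e^{5L}$ implies $y\in\mathcal Y(9)$.*

*Proof.* By (3.2), $\min H\le H(y^*)\le e^{4L}+1$ and $\sum_j\psi(\Phi_j(y))\le H(y)+e^{4L}$. This gives (5.1). The last assertion follows from $\psi(9)=e^{6L}$. ∎

By Theorem 4.4, all iterates of Algorithm 2 lie in $\mathcal Y(W)$. Consider one iteration, starting at $y$, and write $M(y')=\sum_iM_i(y_i')$.

**Lemma 5.2.** *There is $y'\in\mathcal Y(9)$ with $M(y')-M(y)\le-\mathcal E(y)/2$.*

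*Proof.* Let $y^\circ$ minimize $H$, so that $y^\circ\in\mathcal Y(9)$. Put $t_j=\Phi_j(y)$ and $t_j^\circ=\Phi_j(y^\circ)$. Convexity of $\psi$ gives

$$M(y^\circ)-M(y)\le-\mathcal E(y)+\sum_jR_j,\qquad R_j=\int_{t_j}^{t_j^\circ}\big(\chi_j'(t_j)-\chi_j'(t)\big)\,dt.$$

By (3.3), $\sum_jR_j\le4mJ/\epsilon\le4e^L$. If $\mathcal E(y)>e^{5L}$, we can therefore take $y'=y^\circ$.

Otherwise $y\in\mathcal Y(9)$, and $|t_j^\circ-t_j|\le9\le K$. The function $\ln\chi_j'$ is $(1/K)$-Lipschitz. With $\Delta_j=\Delta_j(y,y^\circ)$, this and (2.3) give

$$R_j\le\chi_j'(t_j)(t_j^\circ-t_j)^2/K\le4\beta_j\Delta_j^2/K.$$

For $y'=(y+y^\circ)/2$, inequality (2.4) yields

$$M(y')-M(y)\le-\frac{\mathcal E(y)}2+\Big(\frac2K-\frac1{1296L}\Big)\sum_j\beta_j\Delta_j^2\le-\frac{\mathcal E(y)}2.\qquad∎$$

**Theorem 5.3.** *Algorithm 2 takes $O(\varrho L^{10})$ rounds and minimizes $P$ over $\mathcal V$ to within $\delta/4$.*

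*Proof.* By (3.2), the functions $g_i$ in Step 2 take values in $[0,1]$. Theorem 4.4 gives

$$M(\tilde y)\le M(y')+e^{-7L}B\qquad\text{for all }y'\in\mathcal Y(9),\tag{5.2}$$

where we have left room for rounding errors. Since $\psi'=L\psi$, inequality (5.1) implies $B\le L\mathcal E(y)+e^{5L}$. Lemma 5.2 then gives

$$M(\tilde y)-M(y)\le-\mathcal E(y)/4+e^{-2L}.\tag{5.3}$$

Let $y^+=y-\alpha(y-\tilde y)$ and $\Delta_j=\Delta_j(y,\tilde y)$. By (2.3),

$$|\Phi_j(y^+)-\Phi_j(y)|\le2\alpha\Delta_j\le16\alpha W\le1/L.$$

Concavity of $\chi_j$ and the bound $e^t\le1+t+t^2$ for $|t|\le1$ imply

$$H(y^+)-H(y)\le M(y^+)-M(y)+4L\alpha^2\sum_j\beta_j\Delta_j^2.$$

On the other hand, (2.4) and $\alpha\le1/2$ give

$$M(y^+)-M(y)\le\alpha\big(M(\tilde y)-M(y)\big)-\frac\alpha{72LW}\sum_j\beta_j\Delta_j^2.$$

The two sums cancel by the choice of $\alpha$. With (5.3), we obtain

$$\mathcal E(y^+)\le(1-\alpha/4)\,\mathcal E(y)+\alpha e^{-2L}.$$

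Initially, $\mathcal E\le2e^{4L}+J\psi(W)\le e^{LW}$. After $\lceil8LW/\alpha\rceil=O(L^7)$ iterations, $\mathcal E\le5e^{-2L}\le\delta/4$. Each iteration needs one round for the loads and one call of Algorithm 3. ∎

## 6. Convergence rate in the ergodic sense

We now verify Sherman's area-convexity inequality on the set where the loads are small.

**Lemma 6.1.** *Let $Q$ be the sum of $Q_0$ and a bounded convex function on $\mathcal V$. If $v_1,v_2,v_3\in\mathcal V$ have their $y$-parts in $\mathcal Y(9)$, then*

$$|\Gamma(v_1,v_2)+\Gamma(v_2,v_3)+\Gamma(v_3,v_1)|\le\frac12\sum_{t=1}^3\big(Q(v_t)-\inf Q\big).$$

*Proof.* Write $v_t=(y^t,\lambda^t)$, and let $\bar v=(\bar y,\bar\lambda)$ be the mean of the three points. With indices modulo 3, the cyclic sum equals

$$\sum_t(\lambda^t-\bar\lambda)^T\big(r(y^{t+1})-r(y^{t-1})\big).$$

Put $\xi_j=\sum_t|\lambda_j^t-\bar\lambda_j|$ and $\zeta_j=\sum_t\Delta_j(y^t,\bar y)$. The absolute value of the cyclic sum is at most $\sum_j\xi_j\zeta_j$.

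Indices with $\bar\lambda_j=0$ contribute nothing below. For the other indices, split $\lambda_j^t=\bar\lambda_j+(\lambda_j^t-\bar\lambda_j)$ and apply Lemma 2.2:

$$\sum_t\lambda_j^t\Phi_j(y^t)-3\bar\lambda_j\Phi_j(\bar y)\ge\frac{\bar\lambda_j\zeta_j^2}{972L}-2\xi_j\zeta_j.$$

Since $\eta''\ge1/(3\bar\lambda_j)$ on $(0,3\bar\lambda_j]$, we also have

$$\sum_t\eta(\lambda_j^t)-3\eta(\bar\lambda_j)\ge\frac{\xi_j^2}{18\bar\lambda_j}.$$

All remaining terms of $Q$ are convex. As $K\ge4\cdot18\cdot972L$, the arithmetic–geometric mean inequality gives

$$\sum_tQ(v_t)-3Q(\bar v)\ge2\sum_j\xi_j\zeta_j.$$

Finally, $Q(\bar v)\ge\inf Q$. ∎

**Theorem 6.2.** *Under Assumption 2.1, a deterministic protocol computes an $(\epsilon,\delta)$-solution of* (1.1) *in*

$$O\Big(\frac\varrho\epsilon\,\log^{12}\frac{ml}{\epsilon\delta}\Big)$$

*rounds. Each block sends $O\big(l\log(ml/(\epsilon\delta))\big)$ bits per round. The implied constants are absolute.*

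*Proof.* Run Algorithm 1, using Algorithm 2 for its $2T=O(L^2/\epsilon)$ subproblems. One further round after each call publishes the residual. The round count follows from Theorem 5.3. Appendix A shows that $O(lL)$ bits per message preserve the required accuracy $\delta/2$.

Let $Q_k^*=\min_{\mathcal V}Q_k$, and let $v'$ minimize $Q_{k+1}$. By Lemma 5.1, the $y$-parts of $\hat v^k$, $v^k$, and $v'$ lie in $\mathcal Y(9)$. Applying Lemma 6.1 to $Q_k$ and these points, we get

$$\begin{aligned}Q_{k+1}^*&=Q_k(v')+\Gamma(v^k,v')\\&\ge Q_k^*-\tfrac12\big[Q_k(\hat v^k)-Q_k^*\big]\\&\quad+\tfrac12\big[Q_k(v')+2\Gamma(\hat v^k,v')\big]-\tfrac12\big[Q_k(v^k)+2\Gamma(\hat v^k,v^k)\big]\\&\ge Q_k^*-\delta/2.\end{aligned}$$

Since $Q_0\ge0$, it follows that $Q_T(y^*,\lambda)\ge-T\delta/2$ for all $\lambda\in[0,4/\epsilon]^J$. Using $r(y^*)=0$ and the convexity of $f$, we conclude that

$$f(\bar y)+\lambda^Tr(\bar y)\le f(y^*)+\frac\delta2+\frac{Q_0(y^*,\lambda)}T.\tag{6.1}$$

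We have $Q_0(y^*,0)\le J(K\lambda_\circ+e^{-2L})\le\delta/2$. Thus $\lambda=0$ gives the first inequality of (2.1).

Next let $\lambda$ be $4/\epsilon$ times the $j$th unit vector. Then

$$Q_0(y^*,\lambda)\le\delta/2+(4/\epsilon)(1+4KL).$$

Since $f(\bar y)\ge0$ and $f(y^*)\le1$, inequality (6.1) gives

$$r_j(\bar y)\le\frac{(1+\delta)\epsilon}4+\frac{1+4KL}T\le\epsilon.\qquad∎$$

## 7. A lower bound

We now show that the factor $\varrho$ is necessary. In the hard instances, each of $\varrho$ blocks chooses a path in a private tree. Every tree contains a hidden path, and all blocks that leave their hidden paths at a given level use the same resource.

A *labelled tree* of depth $R$ is a complete binary tree in which the two edges below each internal node carry distinct labels from $\{0,\dots,\varrho\}$. It is *uniform* if these ordered pairs of labels are independent and uniformly distributed.

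Define a distribution $\mathcal D_R$ on trees $\mathcal T_1,\dots,\mathcal T_\varrho$ and hidden leaves $v_1,\dots,v_\varrho$ as follows.

1. Draw independent uniform leaves $v_i$ and independent uniform permutations $\sigma_1,\dots,\sigma_R$ of $\{0,\dots,\varrho\}$.
2. In $\mathcal T_i$, give the $t$th edge of the path to $v_i$ the label $\sigma_t(i)$. Give its sibling edge the label $\sigma_t(0)$.
3. Give every other internal node an independent uniform ordered pair of distinct labels.

For each fixed $i$, the tree $\mathcal T_i$ is uniform and independent of $v_i$. Indeed, the pairs $(\sigma_t(i),\sigma_t(0))$ are uniform and independent across levels.

Suppose that block $i$ receives $\mathcal T_i$ and must output a guess $\hat v_i$. Let $\gamma(r,R)$ be the supremum of $\varrho^{-1}\sum_i\Pr(\hat v_i=v_i)$ under $\mathcal D_R$, over all randomized $r$-round protocols with $\kappa$-bit messages. The independence just noted gives $\gamma(0,R)=2^{-R}$.

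**Lemma 7.1.** *For $r\ge1$ and $1\le k\le R$,*

$$\gamma(r,R)\le\gamma(r-1,R-k)+\sqrt{\varrho\kappa2^{-k}}.$$

*Proof.* By fixing the randomness, it suffices to consider a deterministic $r$-round protocol. Let $\mathsf M_i$ be the first message of block $i$. We decompose the input of this block as follows:

* $U_i$ consists of the top $k$ levels of $\mathcal T_i$;
* $a_i$ is the node at depth $k$ on the hidden path;
* $\mathcal S_i$ is the subtree rooted at $a_i$;
* $O_i$ consists of the other subtrees rooted at depth $k$.

Put $Z=(U_i,a_i)_i$. Let $\mathcal S$ consist of all the $\mathcal S_i$ together with their hidden leaves. Then $\mathcal S$ has law $\mathcal D_{R-k}$, and $Z,\mathcal S,O_1,\dots,O_\varrho$ are independent.

Given $(Z,\mathcal S)$, the first messages are therefore independent, and the law of $\mathsf M_i$ depends only on $(U_i,a_i,\mathcal S_i)$. Subadditivity of entropy gives

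$$I(\mathsf M;\mathcal S\mid Z)\le\sum_iI(\mathsf M_i;\mathcal S_i\mid U_i,a_i).$$

The node $a_i$ is uniform and independent of $\mathcal T_i$. Moreover, the $2^k$ subtrees $\mathcal T_i^a$ at depth $k$ are independent given $U_i$. Hence

$$I(\mathsf M_i;\mathcal S_i\mid U_i,a_i)=2^{-k}\sum_aI(\mathsf M_i;\mathcal T_i^a\mid U_i)\le2^{-k}I(\mathsf M_i;\mathcal T_i\mid U_i)\le2^{-k}\kappa.$$

Since $Z$ and $\mathcal S$ are independent, $I(Z,\mathsf M;\mathcal S)\le\varrho\kappa2^{-k}$. By Pinsker's inequality, the joint law of $(Z,\mathsf M)$ and $\mathcal S$ is within total variation distance $\sqrt{\varrho\kappa2^{-k}}$ of the product of their laws.

We now construct an $(r-1)$-round protocol for an input $\mathcal S\sim\mathcal D_{R-k}$. The blocks draw $(Z,\mathsf M)$ using public randomness. Block $i$ privately draws $O_i$ from its conditional law given $(U_i,a_i,\mathcal S_i,\mathsf M_i)$, and chooses it arbitrarily if that event has probability zero. The blocks then run rounds $2,\dots,r$ of the original protocol on the assembled trees. Each outputs the last $R-k$ steps of its guess.

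In the original experiment, the $O_i$ are independent given $(Z,\mathsf M,\mathcal S)$ and have exactly these conditional laws, because $\mathsf M_i$ depends only on $\mathcal T_i$. The two experiments therefore differ in total variation by at most $\sqrt{\varrho\kappa2^{-k}}$. A correct guess has correct last steps, which proves the lemma. ∎

**Theorem 7.2.** *Let $d_1,\dots,d_m$ be positive integers, and let $\varrho$ be given by* (1.2). *Consider the feasible instances of* (1.1) *with*

$$\theta=0,\qquad l\le\varrho^2,\qquad b=w=(1,\dots,1)^T,\qquad A_i\in\{0,I\},\qquad\operatorname{rank}A_i\le d_i,$$

*and with polytopes $\mathcal X_i\subseteq[0,1]^l$. Suppose that a randomized $r$-round protocol with $\kappa$-bit messages, $\kappa\ge1$, returns on each such instance, with probability at least $2/3$, points $\bar x_i\in\mathcal X_i$ with $\sum_iA_i\bar x_i\le2b$. Then*

$$r\ge\frac{\varrho/8-3}{\log_2(200\varrho^3\kappa)}.$$

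*Proof.* We may assume that $\varrho\ge24$ and that $d_1,\dots,d_\varrho\ge\varrho^2$. For $i>\varrho$, take $A_i=0$ and $\mathcal X_i=\{0\}$. The other blocks can simulate the messages of these blocks.

Let $R=\lfloor\varrho/8\rfloor$. Index the constraints by $\{1,\dots,R\}\times\{0,\dots,\varrho\}$, so that $l=R(\varrho+1)\le\varrho^2$. Draw trees from $\mathcal D_R$. For a leaf $v$ of $\mathcal T_i$, let $z_i(v)\in\{0,1\}^l$ have a one in position $(t,a)$ exactly when the $t$th edge of the path to $v$ has label $a$. For $i\le\varrho$, take $A_i=I$ and

$$\mathcal X_i=\big\{x\in[0,1]^l:\ x\ge z\text{ for some }z\in\operatorname{conv}\{z_i(v):v\text{ a leaf}\}\big\}.$$

This instance is feasible. The vectors $z_i(v_i)$ cover every coordinate exactly once, except for the coordinates $(t,\sigma_t(0))$, which block 1 can raise to one.

From its output $\bar x_i\in\mathcal X_i$, block $i$ chooses a distribution $\rho_i$ on leaves with $\bar x_i\ge\mathbb E_{\rho_i}z_i(v)$ and draws its guess from $\rho_i$. A path that first leaves the hidden path at level $t$ uses the coordinate $(t,\sigma_t(0))$. Whenever the protocol succeeds, we therefore have

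$$\sum_{i\le\varrho}\big(1-\rho_i(v_i)\big)\le\sum_{t=1}^R\sum_{i\le\varrho}(\bar x_i)_{(t,\sigma_t(0))}\le2R\le\frac\varrho4.$$

Thus $\gamma(r,R)\ge\frac23\cdot\frac34=\frac12$.

Set $k=\lceil\log_2(100\varrho^3\kappa)\rceil$. If $rk\le R-2$, then $r\le\varrho$, and $r$ applications of Lemma 7.1 give

$$\gamma(r,R)\le\frac14+\frac r{10\varrho}<\frac12,$$

a contradiction. Hence $rk>R-2\ge\varrho/8-3$. Since $k\le\log_2(200\varrho^3\kappa)$, the theorem follows. ∎

*Remark 7.3.* These instances satisfy Assumption 2.1, and every $(\epsilon,\delta)$-solution satisfies $\sum_iA_i\bar x_i\le2b$. For fixed $\epsilon$ and $\delta$, Theorems 6.2 and 7.2 therefore match up to logarithmic factors in the same model. With $m=\varrho$, the hard instances have at most $\varrho^3$ variables. So the exponent in the bound $\varrho\le n^{1/3}$ is also sharp for the number of rounds.

## 8. Conclusions

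Under Assumption 2.1 and at fixed componentwise accuracy, the worst-case number of parallel rounds for (1.1) equals the index $\varrho$ of (1.2), up to logarithmic factors. The ergodic $O(1/k)$ rate for the constraint error holds with this constant, again up to logarithms. Many small blocks thus add almost nothing to the number of rounds, while $m$ blocks of rank $m^2$ can force nearly as many rounds as a sequential sweep.

We have not optimized the logarithmic factors or tested the method numerically. The optimal joint dependence on $\varrho$ and $\epsilon$ remains open. So does the question whether a few block minimizations per round can replace the Gibbs distributions.

## Appendix A. Rounding of the messages

The reports in Algorithm 3 already need only $O(\log m)$ bits per constraint. The only other messages are the numbers $y_{ij}$ and $|y_{ij}|^q$, which lie in $[-1,1]$. Send each of them with error at most $e^{-14L}$. This takes $O(L)$ bits per number.

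The blocks keep their exact points $y_i$. The multipliers actually used are functions of the published messages and are therefore known exactly. We define $Q_k$ and $P$ in terms of these points and multipliers. It then suffices to check that each call of Algorithm 2 minimizes this exact $P$ to within $\delta/2$.

The loads are known to within $e^{-13L}$, and the entries of $a$ to within $e^{-11L}$. By (3.3) and the definition of $\psi$, the computed values of $\ln\beta_j$ and $\ln\lambda_j$ have errors of at most $e^{-11L}$. Thus the computed function $M$ differs from the exact one by at most $2e^{-10L}B$ on $Y$, and the computed $B$ is at most twice the exact one. Theorem 4.4 gives

$$M(\tilde y)\le M(y')+\big(2e^{-8L}+4e^{-10L}\big)B\qquad\text{for all }y'\in\mathcal Y(9).$$

This implies (5.2), so the final point still satisfies $\mathcal E(y)\le\delta/4$.

Finally, $|\lambda_j\,\partial P/\partial\lambda_j|\le e^{5L}$ for $0<\lambda_j\le4/\epsilon$. The error in the returned multiplier therefore increases $P$ by at most $Je^{-6L}\le\delta/4$. The total error is at most $\delta/2$, as required.

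## References

[1] N. Alon, N. Nisan, R. Raz, and O. Weinstein, *Welfare maximization with limited interaction*, in Proceedings of FOCS, 2015.

[2] C. Borell, *Convex measures on locally convex spaces*, Ark. Mat., 12 (1974), pp. 239–252.

[3] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, AMS, Providence, RI, 2014.

[4] S. Bubeck and R. Eldan, *The entropic barrier: Exponential families, log-concave geometry, and self-concordance*, Math. Oper. Res., 44 (2019), pp. 264–276.

[5] L. Chen, A. Graur, and A. Sidford, *Accelerated approximate optimization of multi-commodity flows on directed graphs*, arXiv:2503.24373, 2025.

[6] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs*, in Proceedings of STOC, 2011.

[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, NJ, 2006.

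[8] W. Deng, M.-J. Lai, Z. Peng, and W. Yin, *Parallel multi-block ADMM with $o(1/k)$ convergence*, J. Sci. Comput., 71 (2017), pp. 712–736.

[9] J. Diakonikolas and G. Kornowski, *Nearly-tight oracle complexity of packing and covering linear programs*, arXiv:2611.30805, 2026.

[10] A. Ene and A. Vladu, *Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares*, arXiv:1902.06391, 2019.

[11] M. D. Grigoriadis and L. G. Khachiyan, *Coordination complexity of parallel price-directive decomposition*, Math. Oper. Res., 21 (1996), pp. 321–340.

[12] B. He, L. Hou, and X. Yuan, *On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming*, SIAM J. Optim., 25 (2015), pp. 2274–2312.

[13] B. He, F. Ma, S. Xu, and X. Yuan, *A rank-two relaxed parallel splitting version of the augmented Lagrangian method with step size in (0,2) for separable convex programming*, arXiv:2205.02723, 2022.

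[14] A. Jambulapati, Y. P. Liu, and A. Sidford, *Improved iteration complexities for overconstrained $p$-norm regression*, in Proceedings of STOC, 2022.

[15] V. Kolmogorov, *Multiplicative weights for mixed block constraints and maximum multicommodity flow*, arXiv:2611.01920, 2026.

[16] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), 34 (1973), pp. 335–343.

[17] J. Sherman, *Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow*, in Proceedings of STOC, 2017.

[18] R. Tappenden, P. Richtárik, and B. Büke, *Separable approximations and decomposition methods for the augmented Lagrangian*, arXiv:1308.6774, 2013.
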